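\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\OO}{\mathcal O}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\Ar}{\mathsf A}
\newcommand{\Asq}{\mathsf A_{\mathrm{sqrt}}}
\newcommand{\Amax}{\mathsf A_{\max}}
\newcommand{\Aint}{\mathsf A_{\mathrm{int}}}
\DeclareMathOperator{\proj}{Proj}
\DeclareMathOperator{\lmo}{LMO}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{question*}{Question}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{notation}{Notation}
\newtheorem{assumption}{Assumption}

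\title{Exact linear minimization versus projection:\\
a tight reduction and two separations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Woodstock showed that one projection onto a compact convex set yields an
$\varepsilon$-approximate linear minimizer for any $\varepsilon>0$, and
conjectured that the cost $L(0)$ of exact linear minimization is at most a
constant multiple of the cost $P$ of projection. This note treats
$\varepsilon=0$. On a $d$-dimensional polytope, $2d$ projections give an exact
minimizer of every linear function, and deterministic black-box methods need
at least $d$. If only arithmetic and comparisons are available, every compact
convex set with $P<\infty$ is a polytope of dimension at most $P$, so that
$L(0)\leq 2P(P+6)$ for all compact convex sets. The conjecture is false for two
larger instruction sets. With componentwise maxima and minima, the $n$-cube has
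$P\leq2$ and $L(0)\geq n/3$. With rounding and powers of two, there is a planar
set with $P<\infty$ and $L(0)=\infty$.
\end{abstract}

\section{Introduction}

\begin{notation}
Throughout, $C$ is a nonempty compact convex subset of a real Hilbert space
$(\HH,\scal{\cdot}{\cdot})$. We write $\delta_C$ for its diameter, $N_C$ for its
normal cone, $\proj_C$ for the projection onto it, and
$\mu_C=\max_{c\in C}\|c\|$. The minimizers of $\scal{\cdot}{x}$ over $C$ form
the set $\lmo_C(x)$. A point of $C$ whose value exceeds the minimum by at most
$\varepsilon$ is an \emph{$\varepsilon$-approximate minimizer}.
\end{notation}

\begin{assumption}
\label{as:1}
A \emph{program} is a finite computation tree acting on real scalars and on
vectors of $\HH$. It may contain scalar and vector constants that depend on $C$
but not on the input, and no input may lead to an undefined operation. Each
instruction has unit cost. The \emph{arithmetic} instruction set $\Ar$ consists
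of the four scalar field operations, sums and differences of vectors,
scalar-vector products, inner products, and branching on a scalar comparison
$\alpha\leq\beta$. We also consider three extensions:
\begin{itemize}
\item $\Asq$ adds scalar square roots to $\Ar$;
\item $\Amax$ adds componentwise maxima and minima to $\Ar$, when $\HH=\RR^n$;
\item $\Aint$ adds $t\mapsto\lfloor t\rfloor$ and $t\mapsto2^{\lfloor t\rfloor}$
to $\Asq$.
\end{itemize}
For a given instruction set, $P$ is the least worst-case cost of a program for
$\proj_C$, and $L(\varepsilon)$ is that of a program which returns an
$\varepsilon$-approximate minimizer for every $x\in\HH$. The cost is $\infty$
if no such program exists.
\end{assumption}

Frank--Wolfe methods replace projection with linear minimization, which is the
cheaper operation on many sets used in practice \cite{Comb21}. Woodstock
\cite[Theorem~2]{Wood26} gave a comparison valid for every $C$. It implies
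\begin{equation}
\label{e:wood}
(\forall x\in\HH)(\forall\lambda>0)\qquad
0\leq\scal{\proj_C(-\lambda x)}{x}-\min_{c\in C}\scal{c}{x}
\leq\frac{\mu_C^2}{\lambda},
\end{equation}
and hence $L(\varepsilon)\leq P+1$ for all $\varepsilon>0$. The same paper asks
whether $P<L(0)$ can occur, and conjectures that $L(0)=\OO(P)$ in finite
dimensions. It counts real vector-arithmetic operations without fixing a list
of them. Felzenszwalb and Lee \cite{Felz25} independently obtained a bound of
the type \eqref{e:wood} with an arbitrary base point and proved convergence as
$\lambda\to\infty$. Hu \cite{Hu26} allowed inexact projections. These bounds do
not reach $\varepsilon=0$.

On a polytope, $\proj_C(-\lambda x)$ is an exact minimizer once $\lambda$ passes
a finite threshold \cite{Mang79,Nurm16}, which is characterized in
\cite{Gonz24}. The proximal point method likewise terminates finitely
\cite{Rock76}. However, the threshold depends on $x$ and is unbounded even for
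$\|x\|=1$: on the cube it equals $\max\{1/|x_i|:x_i\neq0\}$. The inequality
$L(0)\leq P+1$ stated for polytopes in \cite[Proposition~3]{Wood26} does not
charge for finding such a $\lambda$. Assumption~\ref{as:1} does.

The main contribution of this note is an exact counterpart of \eqref{e:wood},
together with lower bounds. Theorem~\ref{t:main} finds an exact minimizer over a
$d$-dimensional polytope with $2d$ projections, whatever $x$ is, and
Proposition~\ref{p:box} shows that this count is optimal within a factor of two.
The consequences for $L(0)$ depend on the instruction set.
\begin{center}
\begin{tabular}{llll}
\toprule
Instructions & Sets & Result & \\
\midrule
any containing $\Ar$ & $d$-dimensional polytopes & $L(0)\leq2d(P+6)$ &
Corollary~\ref{c:main}\\
$\Ar$ & all & $L(0)\leq2P(P+6)$ & Corollary~\ref{c:main}\\
$\Asq$ & all & $L(0)\leq2^{\OO(P)}$ & Proposition~\ref{p:sqrt}\\
$\Amax$ & $[-1,1]^n$ & $P\leq2$, \ $L(0)\geq n/3$ & Theorem~\ref{t:cube}\\
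$\Aint$ & one set in $\RR^2$ & $P<\infty$, \ $L(0)=\infty$ &
Theorem~\ref{t:plane}\\
\bottomrule
\end{tabular}
\end{center}
The last two rows answer Woodstock's question affirmatively and refute the
conjecture for $\Amax$ and $\Aint$. For $\Ar$ and $\Asq$ we obtain
dimension-free bounds, but do not decide whether a linear bound holds.

The principle behind Theorem~\ref{t:main}, that a linear objective has few
relevant scales and each can be removed by an approximate solve, goes back to
Tardos \cite{Tard86}; see also \cite{Vava96,Dadu20}. The closest result of this
kind is due to Dadush, V\'egh, and Zambelli \cite{Dadu26}, who solve linear
programs given by a separation oracle using approximate primal and dual
solutions. The iteration below uses no inequality description or dual solution,
and only six further operations per projection. As far as we know, the bounds
in the table are new.

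\section{Relating exact linear minimization and projection}

We use the following facts from \cite{Baus17}. The map $\proj_C$ is
nonexpansive, the gradient of $\dist(\cdot,C)^2$ at $y$ is $2(y-\proj_Cy)$, and
\begin{equation}
\label{e:char}
v\in\lmo_C(x)\;\Leftrightarrow\;-x\in N_C(v),\qquad\qquad
p=\proj_Cy\;\Leftrightarrow\;y-p\in N_C(p).
\end{equation}
The first step is to identify the sets onto which one can project by arithmetic
alone. The next proposition is a statement about Euclidean distance degree one
in the sense of \cite{Drai16}; we give a direct proof.

\begin{proposition}
\label{p:rat}
Let $\HH=\RR^n$, and suppose that $\proj_C$ agrees with a rational map on a
nonempty open set $U$. Then $\proj_C=\proj_A$ on $U$, where
$A=\aff\proj_C(U)$.
\end{proposition}
\begin{proof}
Let $R$ be the rational map and $\Omega\supset U$ the set where its denominator
is nonzero. The rational function $f(y)=\|y-R(y)\|^2$ satisfies
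$\|\nabla f\|^2=4f$ on $U$, hence on $\Omega$. Its restriction $\varphi$ to a
unit-speed line through two points of $\Omega$ satisfies
$(\varphi')^2\leq4\varphi$. Comparing pole orders shows that $\varphi$ has no
real pole, and then $\sqrt\varphi$ is $1$-Lipschitz. So $\sqrt f$ is
$1$-Lipschitz on $\Omega$ and extends to a $1$-Lipschitz function $u$ on
$\RR^n$.

Let $y\in U$ and $p=\proj_Cy$. By \eqref{e:char},
$f(p+t(y-p))=t^2\|y-p\|^2$ for $t$ near $1$. Rationality and continuity give
\[
(\forall t\in\RR)\qquad u(p+t(y-p))=|t|\,\|y-p\|.
\]
In particular, $u$ vanishes on $\proj_C(U)$. For every $p'\in\proj_C(U)$, the
Lipschitz property now yields
\[
(\forall t\in\RR)\qquad t^2\|y-p\|^2\leq\|p-p'+t(y-p)\|^2,
\]
which forces $\scal{y-p}{p-p'}=0$. Hence $p=\proj_Ay$.
\end{proof}

\begin{proposition}
\label{p:poly}
If $P<\infty$ for the instruction set $\Ar$, then $C$ is a polytope of dimension
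at most $P$.
\end{proposition}
\begin{proof}
Fix a program of cost $P$, and let $V$ be the span of its constant vectors.
Every orthogonal transformation that fixes $V$ pointwise commutes with the
program, and therefore preserves $C$. If $\HH$ is infinite-dimensional,
compactness then forces $C\subset V$, and we may restrict the program to $V$.
So assume $\HH=\RR^n$.

The program has at most $2^P$ leaves. The inputs reaching a leaf form a
semialgebraic set on which the output is rational, and the interiors of these
sets have dense union. By Proposition~\ref{p:rat} and continuity, there is a
family $\mathcal A$ of at most $2^P$ affine subspaces such that
\begin{equation}
\label{e:pieces}
(\forall y\in\RR^n)\qquad\proj_Cy\in\{\proj_Ay:A\in\mathcal A\}.
\end{equation}
Let $Y=\{v\in C:\{v\}\in\mathcal A\}$. For a dense set of $x$, we have
$\|\proj_A(-\lambda x)\|\to\infty$ as $\lambda\to\infty$ for every
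$A\in\mathcal A$ of positive dimension. For such $x$, the point
$\proj_C(-\lambda x)$ eventually lies in $Y$, so \eqref{e:wood} gives
$\min_Y\scal{\cdot}{x}=\min_C\scal{\cdot}{x}$. By continuity this holds for all
$x$. Thus $C$ is the convex hull of $Y$.

For each nonempty face $F$, the maps $\proj_C$ and $\proj_{\aff F}$ agree on the
sum of $F$ and its normal cone, which has nonempty interior. By
\eqref{e:pieces}, $\aff F\in\mathcal A$. A $d$-dimensional polytope has at least
$2^d$ nonempty faces, so $d\leq P$.
\end{proof}

We now let the projections determine the scaling of $x$. Given $p_0\in C$,
$\lambda_0=1$, and positive numbers $(\gamma_k)$, set
\begin{equation}
\label{e:iter}
p_{k+1}=\proj_C(p_k-\lambda_kx),\qquad
\lambda_{k+1}=\frac{\gamma_k\lambda_k}{\|p_{k+1}-p_k\|^2}.
\end{equation}
By \eqref{e:char}, $p_{k+1}=p_k$ if and only if $p_k\in\lmo_C(x)$. In that case
the iteration stops, and all later iterates are defined to be $p_k$.

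For a polytope $C$ of positive dimension, let $E$ be the set of unit vectors
parallel to its edges. Let $\kappa_C\geq1$ be the least constant such that
\begin{equation}
\label{e:kappa}
\|\proj_{\spa B}z\|\leq\kappa_C\max_{e\in B}|\scal{e}{z}|
\qquad\text{for all }\varnothing\neq B\subset E\text{ and }z\in\HH.
\end{equation}
It is finite because $E$ is finite and the maximum is a norm on $\spa B$. For a
$d$-dimensional rectangular box, $\kappa_C=\sqrt d$.

\begin{theorem}
\label{t:main}
Let $C$ be a polytope of dimension $d\geq1$, and suppose that
$\gamma_k>\kappa_C\delta_C^2$ for all $k\geq m$. Then, for every $x\in\HH$ and
every $p_0\in C$, the iteration \eqref{e:iter} satisfies
\[
p_{m+2d}\in\lmo_C(x).
\]
\end{theorem}
\begin{proof}
For $p\in C$, put $\sigma(p)=\dist(-x,N_C(p))$, which vanishes exactly on
$\lmo_C(x)$. Suppose that $p_{m+2d}\notin\lmo_C(x)$, so that $\sigma(p_k)>0$ for
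all $k\leq m+2d$. Put $\rho_k=\|p_{k+1}-p_k\|/\lambda_k$.

By \eqref{e:char}, $(p_k-p_{k+1})/\lambda_k-x\in N_C(p_{k+1})$, so
$\sigma(p_{k+1})\leq\rho_k$. For every $\nu\in N_C(p_k)$ we have
$p_k=\proj_C(p_k+\lambda_k\nu)$, so nonexpansiveness gives
$\rho_k\leq\|x+\nu\|$. Hence $\rho_k\leq\sigma(p_k)$. It follows that, for
$m\leq k\leq m+2d-2$,
\begin{equation}
\label{e:drop}
\sigma(p_{k+2})\leq\rho_{k+1}\leq\frac{\delta_C}{\lambda_{k+1}}
=\frac{\delta_C\|p_{k+1}-p_k\|}{\gamma_k}\,\rho_k
\leq\frac{\delta_C^2}{\gamma_k}\,\sigma(p_k)<\frac{\sigma(p_k)}{\kappa_C}.
\end{equation}

Next, define $V(p)=\spa\{e\in E:|\scal{e}{x}|\leq\sigma(p)\}$. We claim that
\begin{equation}
\label{e:scale}
(\forall p\in C)\qquad\sigma(p)\leq\|\proj_{V(p)}x\|\leq\kappa_C\,\sigma(p).
\end{equation}
The upper bound follows from \eqref{e:kappa}. For the lower bound, let $T$ be
the tangent cone of $C$ at $p$. Moreau's decomposition gives
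$\sigma(p)=\|\proj_T(-x)\|$. The point $\proj_T(-x)$ lies in the relative
interior of a face $G$ of $T$, and therefore equals $\proj_{\spa G}(-x)$. The
space $\spa G$ is the direction space of a face of $C$, so it is spanned by
vectors $e\in E$. Each of these satisfies
$|\scal{e}{x}|\leq\|\proj_{\spa G}x\|=\sigma(p)$. Thus $\spa G\subset V(p)$,
which proves \eqref{e:scale}.

By \eqref{e:drop}, $V(p_{k+2})\subset V(p_k)$. By \eqref{e:drop} and
\eqref{e:scale}, the inclusion is strict. Therefore
\[
V(p_m)\supsetneq V(p_{m+2})\supsetneq\cdots\supsetneq V(p_{m+2d})\neq\{0\},
\]
where the last relation follows from \eqref{e:scale}. This contradicts
$\dim V(p_m)\leq d$.
\end{proof}

\begin{corollary}[Exact LMO is at most quadratically slower than arithmetic
projection]
\label{c:main}
For any instruction set containing $\Ar$, every $d$-dimensional polytope
satisfies $L(0)\leq2d(P+6)$. For the instruction set $\Ar$, every nonempty
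compact convex set satisfies
\[
L(0)\leq2P(P+6).
\]
\end{corollary}
\begin{proof}
The cases $d=0$ and $P=\infty$ are trivial. Otherwise, store a point $p_0\in C$
and a number $\gamma>\kappa_C\delta_C^2$ as constants, and keep $\lambda_kx$ in
a register. One step of \eqref{e:iter} takes a projection, two subtractions, an
inner product, a comparison, a division, and a scalar-vector product.
Theorem~\ref{t:main} with $m=0$ gives the first claim, and
Proposition~\ref{p:poly} then gives the second.
\end{proof}

\begin{remark}
The numbers $d$, $\kappa_C$, and $\delta_C$ need not be known. Squaring a guess
as in \cite{Vava96}, take $\gamma_k=2^{2^k}$. Then \eqref{e:iter} stops, and
thereby certifies optimality, within
$2d+1+\lceil\log_2\log_2(2+\kappa_C\delta_C^2)\rceil$ projections.
\end{remark}

With square roots, curved sets such as balls have $P<\infty$, and no finite
$\lambda$ need be exact. One can still compute with a symbolic, infinitely large
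$\lambda$, a standard device in real algebraic geometry \cite{Basu06}.

\begin{proposition}[A dimension-free bound with square roots]
\label{p:sqrt}
For the instruction set $\Asq$, every nonempty compact convex set satisfies
$L(0)\leq2^{\OO(P)}$, with an absolute implied constant.
\end{proposition}
\begin{proof}
We simulate a projection program of cost $P<\infty$ on $-\lambda x$, for all
large $\lambda$ at once. Its vectors lie in the span of $x$ and $2^{\OO(P)}$
constants, so we may work in coordinates for an orthonormal basis of that span.

Store each register as $N/Q$, where $Q$ and the coordinates of $N$ lie in the
current ring of a tower
\[
R_0=\RR[\lambda],\qquad R_j=R_{j-1}+R_{j-1}\sqrt{c_j},\quad c_j\in R_{j-1}.
\]
Elements of $R_j$ are stored, not necessarily uniquely, as pairs from $R_{j-1}$.
Each square root $\sqrt{N/Q}=\sqrt{NQ}/|Q|$ adds one level, so there are at most
$P$ levels. If $\sqrt{c_j}$ is assigned half the degree of $c_j$, each
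instruction at most doubles the largest degree. A product in $R_j$ takes five
products in $R_{j-1}$. Hence the ring operations cost $2^{\OO(P)}$ in total.

Each element of $R_j$ is eventually zero or has a leading term
$\alpha\lambda^q$ as $\lambda\to\infty$. For $a+b\sqrt c$, this information is
determined by the same information for $a$, $b$, $c$, and $a^2-b^2c$. This is
immediate unless the leading terms of $a$ and $b\sqrt c$ cancel, and in that case
\[
a+b\sqrt c=\frac{a^2-b^2c}{a-b\sqrt c},\qquad a-b\sqrt c\sim2a.
\]
The resulting recursion has at most $4^P$ leaves and at most doubles the degree
at each level, so it costs $2^{\OO(P)}$. Leading terms determine every sign and
comparison for large $\lambda$. They also give the limit of the bounded output
$\proj_C(-\lambda x)$, which lies in $\lmo_C(x)$ by \eqref{e:wood}.
\end{proof}

\section{Separating exact linear minimization and projection}

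We first show that the number of projections in Theorem~\ref{t:main} has the
right order, using a resisting oracle in the manner of \cite{Nemi83}. Consider
the boxes
\begin{equation}
\label{e:box}
C=\{c\in\RR^d:|\scal{c}{q_i}|\leq b_i\text{ for all }i\},\qquad
(q_i)_{i=1}^d\text{ orthonormal},\quad b_i\in\{1,2\}.
\end{equation}
Theorem~\ref{t:main} handles all of them with $2d$ projections, using $p_0=0$
and $\gamma_k=17d^{3/2}$.

\begin{proposition}[Black-box methods need $d$ projections]
\label{p:box}
Let $x\in\RR^d\setminus\{0\}$. A deterministic method that accesses $C$ only
through $\proj_C$ and returns a point of $\lmo_C(x)$ for every box \eqref{e:box}
makes at least $d$ queries in the worst case, whatever it computes between
queries.
\end{proposition}
\begin{proof}
We choose the $q_k$ as the queries arrive. Write
$V_k=\{q_1,\dots,q_k\}^\perp$ and $V_0=\RR^d$. On receiving the query $y_k$,
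where $k\leq d-1$, choose a unit vector $q_k\in V_{k-1}$ such that
$\|\proj_{V_k}y_k\|<1$ and $\proj_{V_k}x\neq0$. This is possible because
$\dim V_{k-1}\geq2$, the first condition defines a nonempty open subset of the
unit sphere of $V_{k-1}$, and the second excludes only two points. Return
\[
\sum_{i\leq k}\proj_{[-1,1]}\big(\scal{y_k}{q_i}\big)\,q_i+\proj_{V_k}y_k.
\]
This equals $\proj_Cy_k$ for every completion of the basis, provided that
$b_1=\dots=b_k=1$. A method that makes fewer than $d$ queries may be assumed to
make exactly $d-1$. Afterwards $\scal{q_d}{x}\neq0$, and both $b_d=1$ and
$b_d=2$ are consistent with all answers. These two boxes have no minimizer in
common.
\end{proof}

The next two results concern fixed sets that are fully known to the program.
Lower bounds based on discontinuity are classical \cite{Smal87,Zieg08}. The
following proof uses a single discontinuity at the end. Its main work is to show
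that $t$ inner products can be answered while moving at most $3t$ coordinates of
the input away from zero.

\begin{theorem}[Exact LMO is slower than projection on the cube]
\label{t:cube}
For $C=[-1,1]^n$ and the instruction set $\Amax$,
\[
P\leq2,\qquad L(\varepsilon)\leq3\ \text{ for all }\varepsilon>0,\qquad
n/3\leq L(0)\leq16n.
\]
These bounds persist if one adds arbitrary operations on scalars, and any
componentwise operations given by continuous semialgebraic functions on open
domains, such as products, quotients, and $\sqrt{|\cdot|}$.
\end{theorem}
\begin{proof}
The upper bounds follow from
$\proj_Cy=\max(\min(y,\mathbf1),-\mathbf1)$, \eqref{e:wood}, and
Corollary~\ref{c:main}. For the lower bound we use two standard results. A
semialgebraic function of one variable is smooth outside a finite set
\cite{Boch98}. By the Rado--Horn theorem \cite{Horn55}, a finite family of
vectors splits into three linearly independent subfamilies if every subfamily
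$A$ satisfies $|A|\leq3\rank A$.

Fix a program for exact linear minimization. Let $\RR^S$ denote the vectors
supported in $S\subset\{1,\dots,n\}$. A \emph{state of order $t$} consists of
index sets $B\subset S$, a point $x\in\RR^S$, and continuous semialgebraic maps
$\Phi_i$ from a neighborhood of $x_i$ to $\RR^t$, for $1\leq i\leq n$, which are
smooth for $i\in S$. Put $\Phi(z)=\sum_i\Phi_i(z_i)$, and let $Z$ be the set
where $\Phi(z)=\Phi(x)$ within a sufficiently small neighborhood of $x$. We
require the following.
\begin{enumerate}
\item[(a)] On $Z$, the program computes at least $t$ inner products, and the
values of the first $t$ are constant.
\item[(b)] $M=Z\cap\RR^S$ is a manifold whose tangent space at each $z$ is
$\{h\in\RR^S:\sum_{i\in S}h_i\Phi_i'(z_i)=0\}$.
\item[(c)] $|A|\leq3\rank(\Phi_i'(x_i))_{i\in A}$ for all $A\subset S$.
\item[(d)] $(\Phi_i'(x_i))_{i\in B}$ is a basis of a space $W$ that contains
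$\Phi_i(\tau)-\Phi_i(x_i)$ for $\tau$ near $x_i$, whenever $i\in B$ or
$i\notin S$. For $i\in B$, the coordinate $z_i$ has nonzero differential on $M$.
\end{enumerate}
Taking $x=0$ and $S=\varnothing$ gives a state of order $0$. A state remains one
if $x$ is moved slightly within $M$.

\emph{Step 1: coordinates outside $S$ can be varied freely.}
By (d), $\theta(z_B)=\sum_{i\in B}(\Phi_i(z_i)-\Phi_i(x_i))$ is a local
diffeomorphism onto a neighborhood of $0$ in $W$. Define
\begin{equation}
\label{e:chart}
\hat z_B=\theta^{-1}\Big(\theta(z_B)+\sum_{i\notin S}
\big(\Phi_i(z_i)-\Phi_i(0)\big)\Big),\qquad\hat z_i=z_i\quad(i\notin B).
\end{equation}
This is a local homeomorphism, and $\Phi(z)=\Phi(\hat z_S,0)$. It therefore
identifies $Z$ locally with $M\times\RR^{S^c}$. For $S'\supset S$, its
restriction to $\RR^{S'}$ is a local diffeomorphism wherever the $\Phi_i$ with
$i\in S'$ are smooth. Near such points, (b) also holds with $S'$ in place of $S$.

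\emph{Step 2: the program cannot halt early.}
By (a), all scalars and branches before the next inner product are constant on
$Z$. So, on $Z$, the $i$th entry of every vector computed up to that point is a
continuous semialgebraic function of $z_i$ alone. Suppose that the program halts
without another inner product. If some $i\notin S$ existed, then $z_i$ would
take all small values on $Z$ by Step~1. The $i$th output entry would be
continuous in $z_i$ and equal to $-z_i/|z_i|$ for $z_i\neq0$, which is
impossible. Hence $n=|S|\leq3t$ by (c).

Otherwise, the next inner product has the form $\sum_i\phi_i(z_i)$ on $Z$, with
each $\phi_i$ continuous and semialgebraic. Since the program is finite, it
suffices to construct a state of order $t+1$ in this case.

\emph{Step 3: choice of the next state.}
We first make $\phi_i$ smooth near $x_i$ for each $i\in S$ in turn. If $z_i$ is
not constant on $M$ near $x$, move $x$ slightly within $M$. If it is constant,
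then $i\notin B$, so $z_i$ is also constant on $Z$ near $x$ by \eqref{e:chart}.
We then replace $\phi_i$ with the constant $\phi_i(x_i)$.

Put $\Psi_i=(\Phi_i,\phi_i)$ and $r_z(A)=\rank(\Psi_i'(z_i))_{i\in A}$. Call
$(z,S')$ \emph{admissible} if $S'\supset S$, $z\in Z\cap\RR^{S'}$, each $\Psi_i$
with $i\in S'$ is smooth near $z_i$, and $|A|\leq3r_z(A)$ for all $A\subset S'$.
The pair $(x,S)$ is admissible. Choose an admissible $(z,S')$ that maximizes
$|S'|$ and, subject to this, $\sum_{A\subset S'}r_z(A)$. Ranks are lower
semicontinuous, so $r_y=r_z$ for all $y\in Z\cap\RR^{S'}$ near $z$.

The data $(z,S',\Psi)$ satisfy (a) and (c). By Step~1, the differential of
$\sum_i\phi_i$ on the manifold $Z\cap\RR^{S'}$ has kernel
$\{h\in\RR^{S'}:\sum_{i\in S'}h_i\Psi_i'(y_i)=0\}$ at $y$. This kernel has
constant dimension near $z$. The constant rank theorem gives (b) for the level
set $M'$ through $z$.

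\emph{Step 4: verification of (d).}
Call $A\subset S'$ \emph{tight} if $|A|=3r_z(A)$. By submodularity of rank,
unions of tight sets are tight. Let $T$ be the largest tight set, and let
$W'=\spa(\Psi_i'(z_i))_{i\in T}$. The Rado--Horn theorem partitions $T$ into
sets $B_1,B_2,B_3$, each of which indexes a basis of $W'$. We take $B_1$ as the
new set $B$.

For $y\in M'$ near $z$, the ranks are unchanged, so the three families
$(\Psi_j'(y_j))_{j\in B_l}$ are bases of a common space. Fix $i\in B_1$ and
write $\Psi_i'(y_i)=\sum_{j\in B_2}c_j(y)\Psi_j'(y_j)$. With $(e_j)$ the
standard basis, the smooth vector field $e_i-\sum_{j\in B_2}c_j(y)e_j$ is
tangent to $M'$. In particular, the $i$th coordinate has nonzero differential on
$M'$. Along the integral curve through $z$, this coordinate moves at unit speed
while the coordinates in $B_3$ stay fixed. The common space thus remains $W'$,
and $\Psi_i'(\tau)\in W'$ for all $\tau$ near $z_i$. By symmetry, this holds for
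every $i\in T$.

Finally, suppose that (d) fails for some $i\notin S'$. Then there are
arbitrarily small $\tau$ near which $\Psi_i$ is smooth and for which
$\Psi_i'(\tau)\notin W'$. Define $y\in Z\cap\RR^{S'\cup\{i\}}$ by
$\hat y=\hat z+\tau e_i$. For small $\tau$, we have $r_y(A)\geq r_z(A)$ for all
$A\subset S'$. If $A$ is not tight, then $|A|+1\leq3r_z(A)$. If $A$ is tight,
then $A\subset T$, so $\Psi_j'(y_j)\in W'$ for $j\in A$, and
$r_y(A\cup\{i\})\geq r_z(A)+1$. In both cases $|A|+1\leq3r_y(A\cup\{i\})$.
Hence $(y,S'\cup\{i\})$ is admissible, contradicting the choice of $S'$.
\end{proof}

Theorem~\ref{t:cube} shows that the factor $d$ in Corollary~\ref{c:main} cannot
be removed in general. Beyond polytopes, there may be no bound at all. The
obstruction below is a field degree, as in Bajaj's work on geometric
optimization \cite{Baja88}. The set has minimizers that a program can recognize
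but cannot produce.

\begin{theorem}[Exact LMO can be impossible when projection has bounded cost]
\label{t:plane}
There is a compact convex set $C\subset\RR^2$ such that $P<\infty$ and
$L(0)=\infty$ for the instruction set $\Aint$. Exact linear minimization remains
impossible if one adds any rational-valued operations and allows loops.
\end{theorem}
\begin{proof}
Below, $c$ denotes positive absolute constants. The \emph{height} of a rational
number is the larger of the absolute values of its numerator and denominator.

\emph{Step 1: construction.}
For $j\geq1$, let $r_j=2^{-j}$, let $\pi_j\leq2^j$ be the $j$th prime, and let
$s_j$ be the integer multiple of $\pi_j^{1/3}/(100\cdot4^j)$ nearest to $r_j$.
Put $r_0=s_0=0$, $r_{-j}=-r_j$, and $s_{-j}=-s_j$. For $j\in\ZZ$, we have
$|s_j-r_j|\leq|r_j|/100$, and $s_j^3$ is a rational of height $2^{\OO(|j|)}$.
Define
\[
\ell_j(s)=2r_js-r_j^2,\qquad v_j=(s_j,\ell_j(s_j)),\qquad D=\{v_j:j\in\ZZ\}.
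\]
For $j\neq0$ and each integer $k\geq100/|r_j|$, choose
$s_{j,k}^\pm\in k^{-1}\ZZ$ with $1/k\leq\pm(s_{j,k}^\pm-s_j)\leq2/k$. Set
\[
\ell_{j,k}^\pm(s)=\ell_j(s)\pm\frac{s-s_{j,k}^\pm}{k},\qquad
g=\sup_{j,k,\pm}\ell_{j,k}^\pm,\qquad
C=\{(s,w):|s|\leq1,\ g(s)\leq w\leq6\}.
\]
We claim that, for all $j\in\ZZ$,
\begin{equation}
\label{e:quad}
c(s-s_j)^2\leq g(s)-\ell_j(s)\leq5(s-s_j)^2,
\end{equation}
where the lower bound holds for $|s|\leq1$ and the upper bound for all $s$.

Write $\sigma=|s-s_j|$. For the upper bound,
$\ell_{j,k}^\pm(s)-\ell_j(s)\leq\sigma/k-1/k^2\leq\sigma^2/4$. For a line
$\ell_{i,k}^\pm$ with $i\neq j$, put $\Delta=|r_i-r_j|$. Each of $|s_i-r_i|$,
$|s_j-r_j|$, and $1/k$ is at most $\Delta/50$, so
\[
\ell_{i,k}^\pm(s)-\ell_j(s)
\leq2\Delta\Big(\sigma+\frac{\Delta}{50}\Big)-\Delta^2
+\frac{\Delta}{50}(\sigma+2\Delta)
\leq3\Delta\sigma-\frac{\Delta^2}{2}\leq5\sigma^2.
\]
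For the lower bound, continuity lets us assume $\sigma>0$. If
$\sigma\leq4|r_j|$, take $k=\lceil400/\sigma\rceil$ to get
$g(s)-\ell_j(s)\geq(\sigma-2/k)/k\geq c\sigma^2$. Otherwise,
$|s|\geq2.99|r_j|$ and $|s|\geq\sigma/2$. Choose $r_i$ between $s/2$ and $s$.
Since $g\geq\ell_i$,
\[
g(s)-\ell_j(s)\geq(s-r_j)^2-(s-r_i)^2\geq(0.66^2-0.25)s^2\geq c\sigma^2.
\]
This proves \eqref{e:quad}. In particular, $\lmo_C((-2r_j,1))=\{v_j\}$.

\emph{Step 2: exact linear minimization is impossible.}
The constants of a program generate a finitely generated field
$\mathbb F\subset\RR$. On a rational input, every computed number lies in a
tower of quadratic extensions of $\mathbb F$. If the program returns $v_j$ on
the input $(-2r_j,1)$, then $X^3-s_j^3$ is reducible over $\mathbb F$, so its
only real root $s_j$ lies in $\mathbb F$. Thus $\mathbb F$ contains the cube
root of every prime. This is impossible, since the algebraic numbers in a
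finitely generated field form a finite extension of $\mathbb Q$.

\emph{Step 3: three tools for projection.}
Let $y\in\RR^2$ and $p=\proj_Cy$.

(i) \emph{Tables.} Any function $F\colon\ZZ^3\to\ZZ$ of polynomial growth can be
evaluated at bounded cost, by the familiar trick of storing it in a real
constant. Encode the argument as an integer $m\geq1$ by a pairing function, and
treat the positive and negative parts of $F$ separately. Then
$0\leq F(m)<2^{bm}$ for a fixed integer $b\geq2$. With
$\alpha=\sum_mF(m)2^{-bm^2}$, the value $F(m)$ is the remainder of
$\lfloor2^{bm^2}\alpha\rfloor$ modulo $2^{bm}$. For an integer $M\geq1$, the
point $p^M=\proj_C(\lfloor My\rfloor/M)$ depends only on three integers and
satisfies $\|p-p^M\|\leq2/M$. We can therefore look up any fixed number of
rationals of height $M^{\OO(1)}$ that are determined by $M$ and $p^M$.

(ii) \emph{Testing $v_j$.} Given $r_j$ and $s_j^3$, compute the projection $q$
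of $y$ onto the half-plane $H_j=\{(s,w):w\geq\ell_j(s)\}\supset C$, and put
$\rho=|q_1^3-s_j^3|+|q_2-\ell_j(q_1)|$. If $\rho=0$, then $q=v_j\in C$, so $p=q$
and we are done. Otherwise, we obtain the positive lower bound
\begin{equation}
\label{e:far}
\|p-v_j\|\geq\frac{c\min\{1,\rho\}}{1+\|y\|}.
\end{equation}
To prove it, assume $\|p-v_j\|\leq1/4$. Then $y=p+t(\xi,-1)$ with
$\xi\in\partial g(p_1)$ and $0\leq t\leq\|y-p\|\leq\|y\|$. Convexity and
\eqref{e:quad} give $|\xi-2r_j|\leq20|p_1-s_j|$. Since
$\proj_{H_j}(v_j+t(2r_j,-1))=v_j$, nonexpansiveness yields
$\|q-v_j\|\leq(1+20\|y\|)\|p-v_j\|$. Finally,
$\|q-v_j\|\geq c\min\{1,\rho\}$.

(iii) \emph{Polygons.} For $K\geq200$, let $C_K\supset C$ be the polygon defined
like $C$, but using only the lines with $k\leq K$. Every point $(s,w)$ of
$C_K\setminus C$ is within $\OO(K^{-1/2})$ of $D$. Indeed, $g(s)$ is then the
supremum over the omitted lines, so $w<g(s)\leq\ell_j(s)+2/K$ for some $j$. By
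\eqref{e:quad}, $|s-s_j|=\OO(K^{-1/2})$. Moreover,
$w\geq\ell_{i,K}^+(s)\geq\ell_j(s)-\OO(1/K)$, where we take $i=j$ if
$|r_j|\geq100/K$, and take $100/K\leq r_i<200/K$ otherwise.

The vertices of $C_K$ have rational coordinates of height $K^{\OO(1)}$. Hence
disjoint edges are at distance at least $K^{-a}$, for a fixed integer $a$.
Since $C_K$ has at least four edges, any disc of diameter less than $K^{-a}$
meets at most two of them.

\emph{Step 4: the projection program.}
First test $v_0=0$. This either returns $p$ or gives an integer $N\geq1$ with
$\|p\|\geq1/N$. We have $\|v_j\|\leq2|r_j|$ and
$\|v_i-v_j\|\geq0.48|r_j|$ for $i\neq j$. So at most one $v_j$ lies within
$1/(20N)$ of $p$, and it satisfies $2^{|j|}\leq3N$. With $M=200N$, look up
whether some $v_j$ with $2^{|j|}\leq3N$ lies within $1/(25N)$ of $p^M$. If so,
look up $r_j$ and $s_j^3$ and test $v_j$. All other points of $D$ are at
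distance at least $3/(100N)$ from $p$.

We have now either found $p$ or, by \eqref{e:far}, computed an integer $N'$ with
$\dist(p,D)\geq1/N'$. Let $K$ be a sufficiently large constant multiple of
$(N')^2$. By (iii), $C$ and $C_K$ coincide near $p$, so $p=\proj_{C_K}y$. With
$M=5K^a$, look up the inequalities of the at most two edges of $C_K$ that lie
within $2/M$ of $p^M$. These edges include all those containing $p$. By
\eqref{e:char}, $p$ is the projection of $y$ onto the intersection of the
corresponding half-planes, which is $\RR^2$ if there are none. Every step has
bounded cost, so $P<\infty$.
\end{proof}

\begin{remark}
Both $\lfloor t\rfloor$ and $2^{\lfloor t\rfloor}$ can be computed by loops of
arithmetic instructions. So, with $\Ar$ and loops, projection onto this set
takes finitely many operations on every input, while exact linear minimization
is not computable. By Proposition~\ref{p:poly}, the number of operations for
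projection is then necessarily unbounded.
\end{remark}

\section{Conclusion}

\begin{remark}
The three lower bounds have different scopes. Theorem~\ref{t:cube} relies on
inputs with zero entries, and it fails if the componentwise sign is a unit-cost
instruction. Proposition~\ref{p:box} and Theorem~\ref{t:plane} are unaffected by
such an instruction. The former concerns black-box methods only. The bounded
cost in the latter relies on unit-cost operations with large integers.
\end{remark}

The bound $L(\varepsilon)\leq P+1$ for $\varepsilon>0$ holds for every
instruction set considered here. At $\varepsilon=0$, the loss on
$d$-dimensional polytopes is at most a factor of order $d$, and this order is
attained. On other sets the loss can be infinite. For arithmetic alone,
Corollary~\ref{c:main} gives a quadratic bound for all sets, and
Proposition~\ref{p:box} shows that the factor $d$ cannot be removed by a
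deterministic reduction that sees $C$ only through projections. Two cases remain
open.

\begin{question*}
Is $L(0)=\OO(P)$ for the instruction set $\Ar$? Is $L(0)$ bounded by a
polynomial in $P$ for $\Asq$?
\end{question*}

\begin{thebibliography}{99}
\small

\bibitem{Baja88}
C. Bajaj,
The algebraic degree of geometric optimization problems,
{\em Discrete Comput. Geom.}, vol.~3, pp.~177--191, 1988.

\bibitem{Basu06}
S. Basu, R. Pollack, and M.-F. Roy,
{\em Algorithms in Real Algebraic Geometry}, 2nd ed.
Springer, Berlin, 2006.

\bibitem{Baus17}
H. H. Bauschke and P. L. Combettes,
{\em Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed.
Springer, New York, 2017.

\bibitem{Boch98}
J. Bochnak, M. Coste, and M.-F. Roy,
{\em Real Algebraic Geometry}. Springer, Berlin, 1998.

\bibitem{Comb21}
C. W. Combettes and S. Pokutta,
Complexity of linear minimization and projection on some sets,
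{\em Oper. Res. Lett.}, vol.~49, pp.~565--571, 2021.

\bibitem{Dadu20}
D. Dadush, B. Natura, and L. A. V\'egh,
Revisiting Tardos's framework for linear programming: Faster exact solutions
using approximate solvers, arXiv:2009.04942, 2020.

\bibitem{Dadu26}
D. Dadush, L. A. V\'egh, and G. Zambelli,
On finding exact solutions of linear programs in the oracle model,
arXiv:2606.11820, 2026.

\bibitem{Drai16}
J. Draisma, E. Horobe\c{t}, G. Ottaviani, B. Sturmfels, and R. R. Thomas,
The Euclidean distance degree of an algebraic variety,
{\em Found. Comput. Math.}, vol.~16, pp.~99--149, 2016.

\bibitem{Felz25}
P. Felzenszwalb and H. Lee,
Projected subgradient ascent for convex maximization,
arXiv:2511.00741, 2025.

\bibitem{Gonz24}
A. Gonz\'alez-Sanz and M. Nutz,
Quantitative convergence of quadratically regularized linear programs,
arXiv:2408.04088, 2024.

\bibitem{Horn55}
A. Horn,
A characterization of unions of linearly independent sets,
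{\em J. London Math. Soc.}, vol.~30, pp.~494--496, 1955.

\bibitem{Hu26}
T. Hu,
Robustness of the Frank--Wolfe method under inexact oracles and the cost of
linear minimization, arXiv:2601.11548, 2026.

\bibitem{Mang79}
O. L. Mangasarian and R. R. Meyer,
Nonlinear perturbation of linear programs,
{\em SIAM J. Control Optim.}, vol.~17, pp.~745--752, 1979.

\bibitem{Nemi83}
A. S. Nemirovskij and D. B. Yudin,
{\em Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem{Nurm16}
E. A. Nurminski,
Single-projection procedure for linear optimization,
{\em J. Global Optim.}, vol.~66, pp.~95--110, 2016.

\bibitem{Rock76}
R. T. Rockafellar,
Monotone operators and the proximal point algorithm,
{\em SIAM J. Control Optim.}, vol.~14, pp.~877--898, 1976.

\bibitem{Smal87}
S. Smale,
On the topology of algorithms, I,
{\em J. Complexity}, vol.~3, pp.~81--89, 1987.

\bibitem{Tard86}
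\'E. Tardos,
A strongly polynomial algorithm to solve combinatorial linear programs,
{\em Oper. Res.}, vol.~34, pp.~250--256, 1986.

\bibitem{Vava96}
S. A. Vavasis and Y. Ye,
A primal-dual interior point method whose running time depends only on the
constraint matrix, {\em Math. Program.}, vol.~74, pp.~79--120, 1996.

\bibitem{Wood26}
Z. Woodstock,
High-precision linear minimization is no slower than projection,
{\em Optim. Lett.}, 2026; arXiv:2501.18454.

\bibitem{Zieg08}
M. Ziegler,
Real computation with least discrete advice: A complexity theory of nonuniform
computability, arXiv:0811.3782, 2008.

\end{thebibliography}
\end{document}
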